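# On the Role of Entanglement in Joint Source-Channel Coding with Hierarchical Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether shared entanglement helps to send a classical hierarchical source, consisting of an observable source and a hidden semantic source, over a classical channel under the joint excess-distortion criterion. First, we prove a converse for all finite sources and all discrete memoryless channels of positive capacity. Up to $O(\log n)$ extra channel uses and an additive $O(1/n)$, even non-signalling assistance cannot reduce an excess-distortion probability $\epsilon$ below $\epsilon^2/2$, and it cannot reduce it at all if the semantic source is a function of the observable one. Second, we construct two memoryless systems with one channel use per source symbol, one of them over the 6-ary symmetric channel, in which a symbol-by-symbol entangled code is optimal at every blocklength. Third, we determine the exact second-order limit of classical codes for these systems. When the semantic constraint dominates, their dispersion is $(\sqrt V+\sqrt{\tilde V})^2$ without entanglement and $V+\tilde V$ with it, where $V$ and $\tilde V$ are the channel and source dispersions. For suitable parameters, entanglement therefore halves the dispersion, and the exponent two in the converse is best possible.

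## I. Introduction

In the semantic source model of Liu *et al.* [1], an encoder sees an observable source $X$, and the decoder must reconstruct both $X$ and a hidden source $S$. Shao *et al.* [2] recently studied joint source-channel coding (JSCC) for this model at finite blocklength, counting a failure whenever either distortion exceeds its threshold. For $k$ source symbols and $n$ channel uses, their converse [2, Cor. 4] has the leading term

$$
Q\left(\frac{nC-kR}{\sqrt{nV+k\tilde V}}\right). \tag{1}
$$

Here $C$ and $V$ are the capacity and dispersion of the channel, and $R$ and $\tilde V$ are the rate distortion function and dispersion of the source.

Formula (1) pools all random fluctuations into one variance. For a hierarchical source this asks a great deal of a code. Neither terminal sees the fluctuation of $S$ around $X$. A lucky channel realization can offset an unlucky hidden source only if the reconstruction improves by itself when the channel does.

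We ask whether entanglement between the terminals can provide this ability when no classical code can. Known results suggest a negative answer, since entanglement changes neither the capacity [3] nor the dispersion [4] of a discrete memoryless channel (DMC). We show that the answer is positive, and that the hidden source is essential.

### A. Main Contributions

1. We prove a one-shot converse for arbitrary finite alphabets (Theorem 1). Apart from a short side message and small corrections, non-signalling assistance can at most square the excess-distortion probability. It gives no gain when $S$ is a function of $X$.

2. We construct two memoryless systems from the Mermin–Peres magic square. For $n=k$, a symbol-by-symbol entangled code is optimal among all non-signalling codes, for every $k$ and every pair of thresholds (Theorem 2).

3. For these systems, with $0\le n-k=o(\sqrt k)$, we find the limiting excess-distortion probability of the best classical codes (Theorem 3). It is strictly larger than the entangled limit throughout the second-order regime. The square law is attained in the exponent (Corollary 2).

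The two systems are specially constructed. We do not claim a gain for generic source-channel pairs or for the Gaussian model of [2].

### B. Related Work

The dispersion of JSCC for a directly observed source was found in [5], [6]. Second-order source coding with a hidden source was treated in [7], [8].

Matthews [4] identified the meta-converse for channel coding with non-signalling codes, and Jose and Kulkarni [9] developed the corresponding linear program for JSCC. Barman and Fawzi [10] showed that such assistance raises the success probability of a channel code by at most the factor $e/(e-1)$. We use their greedy construction in Theorem 1. According to [11], non-signalling assistance brings no advantage when coding brings none, as for the matched pairs of [12]. Second-order channel conversion with non-signalling assistance is studied in [13].

Entanglement is known to help in zero-error channel coding [14], in zero-error source-channel coding [15], for a single channel use [16], and over multiple access channels [17]. Our scheme adapts the Kochen–Specker protocol of [14], using the square of [18], [19]. To our knowledge, no gain in dispersion from entanglement was known for a classical memoryless source over a point-to-point DMC.

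The main difficulty is the classical converse. The closest earlier result is due to Kochman, Ordentlich and Polyanskiy [20], who built on [21]. They showed that a code cannot be optimal for all likely channel realizations at once, and deduced an $\Omega(n^{-1/2})$ loss in expected distortion for binary JSCC with bandwidth expansion. We need an exact constant, at bandwidth ratio one, for pairs that fail to be matched only because of a parity obstruction. Our main tool is the Majority Is Stablest theorem [22].

### C. Organization of the Paper

Section II gives the model and the two systems. Section III presents the general converse, Section IV the entangled code, and Section V the second-order limits. Longer proofs are in the appendices.

## II. Problem Formulation and Notations

### A. Notations

All alphabets are finite, and logarithms are natural unless a base is shown. The standard normal distribution function is $\Phi$, and $Q=1-\Phi$. Hamming distance is $d_H$. The word $z$ with coordinate $i$ deleted is $z_{-i}$, and with that coordinate replaced by $b$ it is $z^{i\to b}$. We use the inequalities of Hoeffding, McDiarmid, Efron–Stein and Pinsker in their standard forms [23].

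### B. System Model

The encoder maps $X$ to a channel input $Y$. The channel $W$ outputs $Z$, and the decoder outputs $U=(\hat S,\hat X)$. The excess-distortion probability is

$$
\epsilon=\mathbb P[\mathsf d_s(S,\hat S)>\mathsf D_s\ \text{ or }\ \mathsf d_x(X,\hat X)>\mathsf D_x].
$$

**Definition 1 (Codes).** A *non-signalling code* is a conditional law $N(y,u|x,z)$ whose $y$-marginal does not depend on $z$ and whose $u$-marginal $N(u|z)$ does not depend on $x$. It induces the joint law

$$
P_{SX}(s,x)\,N(y,u|x,z)\,W(z|y).
$$

The code is *entangled* if $y$ and $u$ are outcomes of measurements, selected by $x$ and $z$ respectively, on the two parts of a shared quantum state. It is *classical* if the terminals share only randomness.

The infima of $\epsilon$ over these classes satisfy $\epsilon_{\rm NS}\le\epsilon_{\rm E}\le\epsilon_{\rm C}$. Fixing the shared randomness shows that a deterministic code attains $\epsilon_{\rm C}$. For $k$ source symbols and $n$ channel uses, we write $\epsilon_{\rm C}(k,n)$, and similarly for the other classes.

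### C. Two Magic-Square Systems

**Definition 2 (Lines, points and triples).** A *line* is a row or column of a $3\times3$ grid. A *point* is a cell together with a sign $\pm1$. A *triple* is the set of three points obtained by giving the cells of a line signs whose product is $+1$. The sets of lines, points and triples are $\mathcal L$, $\mathcal P$ and $\mathcal T$.

There are 6 lines, 18 points and 24 triples, and every point lies in four triples.

Each system has a reconstruction alphabet $\mathcal A=\hat{\mathcal S}=\hat{\mathcal X}$, a distortion $d$, and a channel error indicator $e$:

| System | $\mathcal S=\mathcal X$ | $\mathcal A$ | $d(x,a)$ | $\mathcal Y$ | $\mathcal Z$ | $e(y,z)$ |
|---|---|---|---|---|---|---|
| A | $\mathcal P$ | $\mathcal T$ | $\mathbf 1\{x\notin a\}$ | $\mathcal L$ | $\mathcal L$ | $\mathbf 1\{z\ne y\}$ |
| B | $\mathcal L$ | $\mathcal L$ | $\mathbf 1\{x\ne a\}$ | $\mathcal T$ | $\mathcal P$ | $\mathbf 1\{z\notin y\}$ |

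Both $d$ and $e$ are *balanced*: if either argument is fixed and the other is uniform, the value is zero with probability $1/6$. On words, $d$ and $e$ denote sums over coordinates, and $\mathsf d_s=\mathsf d_x=d/k$.

Fix $p\in(0,5/6)$ and $\eta\in(0,1)$. The source is memoryless and $X$ is uniform. With probability $1-\eta$ we have $S=X$, and otherwise $S$ is drawn afresh from the uniform law. Put

$$
C=(1-p)\log\bigl(6(1-p)\bigr)+p\log\frac{6p}5,\qquad \lambda=\log\frac{5(1-p)}p>0.
$$

The memoryless channel $W$ and the backward test channel $B$ are

$$
W(z|y)=\frac{\exp\{C+\lambda(p-e(y,z))\}}{|\mathcal Z|},\qquad
B(x|a)=\frac{\exp\{C+\lambda(p-d(x,a))\}}{|\mathcal X|}. \tag{2}
$$

The channel has capacity $C$, and $e(y,Z)$ is Bernoulli$(p)$ for every input $y$. System A uses the ordinary 6-ary symmetric channel. System B uses the ordinary uniform 6-ary source with Hamming distortion.

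Distinct triples differ in at least one point. Hence, with $c_0=(1-6p/5)/3$,

$$
\sum_xB(x|a)\,d(x,a')\ge p+c_0,\qquad \sum_zW(z|y)\,e(y',z)\ge p+c_0 \tag{3}
$$

whenever $a\ne a'$ and $y\ne y'$. The sums equal $p$ when $a=a'$ and $y=y'$. In particular, distinct rows of $B$, and of $W$, are at total variation distance at least $c_0$.

The following lemma is the obstruction faced by classical codes.

**Lemma 1.** Let $F:\mathcal L\to\mathcal T$ and $G:\mathcal P\to\mathcal L$. Suppose that, for some real functions $\alpha$ and $\beta$,

$$
\mathbf 1\{w\in F(\ell)\}=\mathbf 1\{G(w)=\ell\}+\alpha(w)+\beta(\ell)\quad\text{for all }w,\ell.
$$

Then $F$ and $G$ are constant.

*Proof.* We first show that six triples cannot cover $\mathcal P$. They would have to be disjoint. Two triples on the same line intersect, so there would be one triple on each line. The product of all 18 signs would then be $+1$ when computed by triples and $(-1)^9$ when computed by cells.

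For $\ell\ne\ell'$, the hypothesis gives

$$
\mathbf 1_{F(\ell)}-\mathbf 1_{F(\ell')}=\mathbf 1_{G^{-1}(\ell)}-\mathbf 1_{G^{-1}(\ell')}+\beta(\ell)-\beta(\ell').
$$

The left side either vanishes identically or takes all three values $-1,0,1$.

If $G$ is neither constant nor onto, take $\ell$ in its range and $\ell'$ outside it. The right side then takes exactly two values, which is impossible. If $G$ is onto, the right side takes three values. This forces $\beta(\ell)=\beta(\ell')$ and $G^{-1}(\ell)\subseteq F(\ell)$, so six triples cover $\mathcal P$.

Hence $G$ is constant. The right side is then constant, and so $F$ is constant. ∎

## III. General Converse Bound

This section bounds what any assistance can achieve, for an arbitrary finite hierarchical source and channel.

**Theorem 1 (Square law).** Let $0<\delta<1$ and $m=\lceil\log_2|\mathcal Y|\rceil$. Let $\epsilon_{\rm C}^+$ be the least excess-distortion probability of a classical code that may also send a noiseless side message with at most $2(m+1)^2\delta^{-3}$ values. Then

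$$
\epsilon_{\rm NS}\ge\tfrac12(\epsilon_{\rm C}^+)^2-3\delta. \tag{4}
$$

If $S$ is a function of $X$, then $\epsilon_{\rm NS}\ge\epsilon_{\rm C}^+-3\delta$.

The proof is in Appendix A.

**Corollary 1.** For every DMC of positive capacity there is a constant $\kappa$ such that, for every finite hierarchical source, every $k$, every $n\ge2$ and $n'=n+\lceil\kappa\log n\rceil$,

$$
\epsilon_{\rm NS}(k,n)\ge\tfrac12\,\epsilon_{\rm C}(k,n')^2-4/n. \tag{5}
$$

If $S$ is a function of $X$, then $\epsilon_{\rm NS}(k,n)\ge\epsilon_{\rm C}(k,n')-4/n$.

*Proof.* Apply Theorem 1 to $W^n$ with $\delta=1/n$. The side message has polynomially many values. The error exponent below capacity is positive, so $O(\log n)$ further channel uses convey this message with maximal error probability at most $1/n$. ∎

**Remark 1.** The second statement shows that having two distortion constraints does not by itself make entanglement useful at second order. A gain requires a source that the encoder cannot see.

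## IV. Achievability with Entanglement

### A. Coding Scheme

For each source symbol, the terminals share the state $\frac12\sum_{i=1}^4|i\rangle|i\rangle$, that is, two Bell pairs. Using the Pauli matrices, assign to the cells $c$ of the grid the observables $O_c$ of [18], [19]:

$$
\begin{pmatrix}
\mathtt I\otimes\mathtt Z&\mathtt Z\otimes\mathtt I&\mathtt Z\otimes\mathtt Z\\
\mathtt X\otimes\mathtt I&\mathtt I\otimes\mathtt X&\mathtt X\otimes\mathtt X\\
-\mathtt X\otimes\mathtt Z&-\mathtt Z\otimes\mathtt X&\mathtt Y\otimes\mathtt Y
\end{pmatrix}.
$$

The observables on a line commute. Their product is the identity on each row and minus the identity on each column. Each $O_c$ is real and symmetric, so the terminals obtain the same outcome if both measure it.

*1) Point measurement.* Given a point $w$ in cell $c$, measure $O_c$. Output the row through $c$ if the outcome equals the sign of $w$, and the column through $c$ otherwise.

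*2) Line measurement.* Given a line $\ell$, measure $O_c$ for its three cells if $\ell$ is a row, and $-O_c$ if it is a column. The outcomes have product $+1$. Output the triple they define.

Suppose one terminal measures the point $w$ and obtains the line $\ell'$, while the other measures the line $\ell$ and obtains the triple $a$. Then

$$
w\in a\iff\ell'=\ell. \tag{6}
$$

Indeed, if $c\notin\ell$, both sides are false. If $\ell$ is the row through $c$, both say that the outcome of $O_c$ equals the sign of $w$. If $\ell$ is the column through $c$, both say that it does not.

*3) Encoder and decoder.* In System A, the encoder applies the point measurement to $X_i$ and sends the result, and the decoder applies the line measurement to $Z_i$. In System B the two measurements are exchanged. The decoder uses its result as both $\hat S_i$ and $\hat X_i$. By (6),

$$
d(X_i,\hat S_i)=d(X_i,\hat X_i)=e(Y_i,Z_i). \tag{7}
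$$

### B. Nonasymptotic Optimality

Given that $d(X^k,\hat S^k)=j$, the semantic constraint holds with probability

$$
h_k(j)=\mathbb P\bigl[\mathrm{Bin}(j,1-\eta/6)+\mathrm{Bin}(k-j,5\eta/6)\le k\mathsf D_s\bigr],
$$

where the two binomials are independent. The function $h_k$ is nonincreasing, and every code satisfies

$$
1-\epsilon=\mathbb E\Bigl[\mathbf 1\{d(X^k,\hat X^k)\le k\mathsf D_x\}\;h_k\bigl(d(X^k,\hat S^k)\bigr)\Bigr]. \tag{8}
$$

**Theorem 2.** In Systems A and B, for every $k$, $\mathsf D_s$ and $\mathsf D_x$,

$$
1-\epsilon_{\rm E}(k,k)=1-\epsilon_{\rm NS}(k,k)=\sum_{j=0}^k\binom kjp^j(1-p)^{k-j}\,\mathbf 1\{j\le k\mathsf D_x\}\,h_k(j).
$$

*Proof.* The scheme above attains this value by (7) and (8).

For the converse we use the hypothesis testing method of [4], [6]. Take any non-signalling code, with joint law $\mathbb P$. Let $\mathbb P_0$ be the joint law when the channel is replaced by one with uniform output.

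Under $\mathbb P_0$, the non-signalling conditions make $Z^k$ independent of $Y^k$, and make the reconstructions independent of $X^k$. By balance, each of $e(Y^k,Z^k)$, $d(X^k,\hat S^k)$ and $d(X^k,\hat X^k)$ is then $\mathrm{Bin}(k,5/6)$.

By (2), $d\mathbb P/d\mathbb P_0$ is a decreasing function of $e(Y^k,Z^k)$. The Neyman–Pearson lemma therefore gives

$$
\mathbb P\bigl[d(X^k,\hat S^k)\le j,\ d(X^k,\hat X^k)\le k\mathsf D_x\bigr]\le\mathbb P\bigl[\mathrm{Bin}(k,p)\le\min\{j,k\mathsf D_x\}\bigr].
$$

Multiply by $h_k(j)-h_k(j+1)\ge0$, with $h_k(k+1)=0$, and sum over $j$. ∎

## V. Second-Order Limits for Block-wise Transmission

At bandwidth ratio one, the first-order distortion limits are $p$ and $\bar{\mathsf D}_s=(1-\eta)p+5\eta/6$. Let the thresholds depend on $k$ so that

$$
\sqrt k\,(\mathsf D_x-p)\to\theta_x\in(-\infty,\infty],\qquad
\frac{\sqrt k\,(\mathsf D_s-\bar{\mathsf D}_s)}{1-\eta}\to\theta_s\in\mathbb R. \tag{9}
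$$

The fluctuations of the channel and of the hidden source have variances

$$
\sigma_c^2=p(1-p),\qquad
\sigma_h^2=\frac{p\,\frac\eta6\left(1-\frac\eta6\right)+(1-p)\frac{5\eta}6\left(1-\frac{5\eta}6\right)}{(1-\eta)^2}.
$$

**Theorem 3.** Consider System A or B under (9), and let $G_1,G_2$ be independent standard normal variables. Then $\epsilon_{\rm E}(k,k)$ converges to

$$
\bar\epsilon_{\rm E}=1-\mathbb P\bigl[\sigma_cG_1\le\theta_x,\ \sigma_cG_1+\sigma_hG_2\le\theta_s\bigr]. \tag{10}
$$

If $0\le n-k=o(\sqrt k)$, then $\epsilon_{\rm C}(k,n)$ converges to

$$
\bar\epsilon_{\rm C}=1-\max_{r\le\theta_x}\ \Phi\Bigl(\frac r{\sigma_c}\Bigr)\,\Phi\Bigl(\frac{\theta_s-r}{\sigma_h}\Bigr). \tag{11}
$$

The proof is in Appendix C. Formula (11) says that a classical code must divide its margin in advance, giving $r$ to the channel and $\theta_s-r$ to the hidden source. The entangled code uses one margin for their sum.

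The converse rests on the next lemma. It says that when a classical code reaches the first-order limit, the receiver can nearly identify the transmitted word.

**Lemma 2.** Consider System A or B with $n/k\to1$. Let $f:\mathcal X^k\to\mathcal Y^n$ and $g:\mathcal Z^n\to\mathcal A^k$ be any sequence of deterministic encoders and decoders, and let $\omega_k=o(k)$. Let $X'^k$ be a conditionally independent copy of $X^k$ given $Z^n$, and put

$$
\mathcal F=\{d(X^k,g(Z^n))\le kp+\omega_k\},\qquad \mathcal F'=\{d(X'^k,g(Z^n))\le kp+\omega_k\}.
$$

Then, for every $\rho>0$,

$$
\mathbb P\bigl[\mathcal F\cap\mathcal F'\cap\{d_H(f(X^k),f(X'^k))>\rho n\}\bigr]\to0.
$$

The proof is in Appendix B.

**Remark 2.** Take $n=k$ and $\theta_x=\infty$, as happens for any fixed $\mathsf D_x>p$. The semantic rate distortion function $R$ is the binary relative entropy of $(\mathsf D_s-5\eta/6)/(1-\eta)$ with respect to $5/6$. Hence $nC-kR=\lambda\theta_s\sqrt k+o(\sqrt k)$. The channel dispersion is $V=\lambda^2\sigma_c^2$, and the noisy source dispersion of [7] is $\tilde V=\lambda^2\sigma_h^2$. Thus (10) is exactly the limit of (1).

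In this regime we define the dispersion of a class of codes, as usual, by the limit of $(nC-kR)^2/(2k\log(1/\epsilon))$ as $k\to\infty$ and then $\epsilon\to0$.

**Corollary 2.** The following statements hold for Systems A and B.

1. $\bar\epsilon_{\rm E}<\bar\epsilon_{\rm C}$ for all $p$, $\eta$, $\theta_s$ and $\theta_x$ in the stated ranges.
2. For $\theta_x=\infty$, the dispersion is $V+\tilde V$ with entanglement and $(\sqrt V+\sqrt{\tilde V})^2$ without it.
3. For every $p$, some $\eta$ gives $\sigma_h=\sigma_c=:\sigma$. For this $\eta$ and $\theta_x=\infty$,

$$
\bar\epsilon_{\rm E}=Q\Bigl(\frac{\theta_s}{\sqrt2\,\sigma}\Bigr),\qquad \bar\epsilon_{\rm C}=1-\Phi\Bigl(\frac{\theta_s}{2\sigma}\Bigr)^2. \tag{12}
$$

In case 3, entanglement halves the dispersion, and $\log\bar\epsilon_{\rm E}/\log\bar\epsilon_{\rm C}\to2$ as $\theta_s\to\infty$. The exponent 2 in (5) therefore cannot be lowered, whatever positive constant replaces $1/2$.

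*Proof.* The maximum in (11) is attained at a finite $r$. The quadrant $\{\sigma_cG_1\le r,\ \sigma_hG_2\le\theta_s-r\}$ lies inside the event in (10) and omits a part of positive probability. This proves 1.

For $\theta_x=\infty$, we have $\max_r\min\{r/\sigma_c,(\theta_s-r)/\sigma_h\}=\theta_s/(\sigma_c+\sigma_h)$. Hence $\bar\epsilon_{\rm C}$ lies between $Q(\theta_s/(\sigma_c+\sigma_h))$ and twice this value. Since $\log Q(v)\sim-v^2/2$, statement 2 follows.

As $\eta$ runs from 0 to 1, $\sigma_h$ varies continuously from $0$ to $\infty$. When $\sigma_h=\sigma_c$, log-concavity of $\Phi$ puts the maximum in (11) at $r=\theta_s/2$. This gives (12). The last assertion follows because (11) allows the $O(\log k)$ extra channel uses in (5). ∎

The table lists the limits (12).

| $\theta_s/\sigma$ | Classical | Entangled |
|---|---|---|
| 2 | $2.9\times10^{-1}$ | $7.9\times10^{-2}$ |
| 4 | $4.5\times10^{-2}$ | $2.3\times10^{-3}$ |
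| 6 | $2.7\times10^{-3}$ | $1.1\times10^{-5}$ |

At $\epsilon=0.01$, the required margins are about $5.15\sigma$ and $3.29\sigma$. To come equally close to $\bar{\mathsf D}_s$, a classical code asymptotically needs about 2.45 times the blocklength.

**Remark 3.** As $\theta_s\to-\infty$ in (12), the ratio of success probabilities $(1-\bar\epsilon_{\rm E})/(1-\bar\epsilon_{\rm C})$ is asymptotic to $\sqrt\pi\,|\theta_s|/(2\sigma)$, which is unbounded. The constant-factor bound of [10] for channel coding thus has no analogue for hierarchical sources.

## VI. Conclusion

A hidden source can make entanglement useful at second order in an otherwise classical point-to-point system. In two explicit systems, entanglement attains the Gaussian approximation (1), while the best classical codes have up to twice the dispersion. Within the allowances of Corollary 1, no non-signalling resource does more than square the excess-distortion probability. It remains open to characterize all source-channel pairs for which entanglement gives a second-order gain.

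## Appendix A: Proof of Theorem 1

Let $\pi(x,u)$ be the probability that $u$ meets both constraints, given $X=x$. Fix a non-signalling code $N$. Its success probability is $\mathbb E\,\pi(X,U)$.

*1) Channel codes.* Put $q_0=0$. For $i\ge1$, let $y_i$ attain

$$
\Delta_i=\max_y\sum_z\bigl(W(z|y)-q_{i-1}(z)\bigr)^+,
$$

and put $q_i=\max\{q_{i-1},W(\cdot|y_i)\}$. The $\Delta_i$ are nonincreasing. With maximum likelihood decoding, the code $y_1,\dots,y_M$ has average success probability

$$
\frac1M\sum_zq_M(z)=\frac1M\sum_{i\le M}\Delta_i\ge\Delta_{M+1}.
$$

Set $F_0=1$, and $F_j=\Delta_{2^{j-1}+1}$ for $j\ge1$. Then $\lceil2^{j-1}\rceil$ equiprobable messages can be sent with success probability at least $F_j$.

Define

$$
L=\min\{j\ge0:\ \delta W(Z|Y)\le q_{2^j}(Z)\}.
$$

Since $q_M=\max_yW(\cdot|y)$ for $M\ge|\mathcal Y|$, we have $L\le m$. If $L\ge j\ge1$, then $W(Z|Y)-q_{2^{j-1}}(Z)>(1-\delta)W(Z|Y)$. Therefore

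$$
(1-\delta)\,\mathbb P[L\ge j\mid X=x]\le F_j,\qquad 0\le j\le m. \tag{13}
$$

*2) The assisted code.* Let $\nu_j$ be the probability distribution proportional to $\sum_zq_{2^j}(z)N(\cdot|z)$. Its normalizing constant is at most $2^j$. For every set $\mathcal B$ of reconstructions, the non-signalling condition gives

$$
\mathbb P[U\in\mathcal B,\ L=j\mid X=x]\le\delta^{-1}\sum_zq_{2^j}(z)\sum_yN(y,\mathcal B|x,z)\le\delta^{-1}2^j\nu_j(\mathcal B).
$$

Let $\pi_j(x)$ be the largest $v$ such that

$$
\nu_j\{u:\pi(x,u)\ge v\}\ge\frac{\delta^22^{-j}}{m+1}.
$$

Take $\mathcal B=\{u:\pi(x,u)>\pi_j(x)\}$ and sum over $j$. This shows that $\pi(X,U)\le\pi_L(X)$ except with probability at most $\delta$.

Put $c(x)=\max_{0\le j\le m}F_j\pi_j(x)$. For $0<v<1$, apply (13) to the first $j$ with $\pi_j(x)>v$, if there is one. This gives

$$
(1-\delta)\,\mathbb P[\pi_L(x)>v\mid X=x]\le\min\{1,c(x)/v\}.
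$$

The integral of the right side over $v$ is $\varphi(c(x))$, where $\varphi(c)=c(1-\log c)$ is increasing and concave on $[0,1]$. By Jensen's inequality,

$$
\mathbb E\,\pi(X,U)\le\varphi(\mathbb E\,c(X))+2\delta. \tag{14}
$$

*3) A classical code.* Let $K=\lceil(m+1)\delta^{-2}\log(1/\delta)\rceil\le(m+1)\delta^{-3}$. For each $j$, the terminals share $K2^j$ independent samples from $\nu_j$.

Given $x$, the encoder chooses a $j$ attaining $c(x)$. With probability at least $1-\delta$, the $j$th codebook contains some $u$ with $\pi(x,u)\ge\pi_j(x)$. The encoder splits its index into a part with $\lceil2^{j-1}\rceil$ values and a part with at most $2K$ values. The first part is made uniform by a shared random shift and sent with the channel code. The second part and $j$ form the side message. Hence

$$
1-\epsilon_{\rm C}^+\ge(1-\delta)\,\mathbb E\,c(X). \tag{15}
$$

Concavity gives $\varphi((1-\delta)c)\ge\varphi(c)-\delta$. Thus (14) and (15) imply $1-\epsilon_{\rm NS}\le\varphi(1-\epsilon_{\rm C}^+)+3\delta$. Inequality (4) follows from

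$$
1-\varphi(1-\epsilon)=\sum_{j\ge2}\frac{\epsilon^j}{j(j-1)}\ge\frac{\epsilon^2}2.
$$

If $S$ is a function of $X$, then $\pi$ and $\pi_j$ take values in $\{0,1\}$. In this case (13) gives (14) with $\varphi$ replaced by the identity, and the second assertion follows from (15). ∎

## Appendix B: Proof of Lemma 2

We need two auxiliary results. The first is a stable form of Lemma 1.

**Lemma 3.** In either system there is $c_1>0$, depending only on $p$, with the following property. Let $\Omega$, $X_0\in\mathcal X$ and $Y_0\in\mathcal Y$ be finite-valued random variables, and let $Z_0$ have law $W(\cdot|Y_0)$ given all three. For every nonconstant $\psi:\mathcal Z\to\mathcal A$,

$$
I(Y_0;Z_0|X_0,\Omega)+\mathbb E\,D\bigl(P_{X_0|Z_0,\Omega}\,\big\|\,B(\cdot|\psi(Z_0))\bigr)\ge c_1.
$$

*Proof.* By conditioning, we may take $\Omega$ constant. The left side is continuous in $P_{X_0Y_0}$, and there are finitely many $\psi$. By compactness, it suffices to show that it never vanishes.

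Suppose it does. The rows of $W$ are distinct, so $Y_0=\phi(X_0)$ for some function $\phi$. Moreover,

$$
P_{X_0}(x)\,W(z|\phi(x))=P_{Z_0}(z)\,B(x|\psi(z))>0\quad\text{for all }x,z.
$$

Taking logarithms and using (2) shows that $e(\phi(x),z)-d(x,\psi(z))$ is a function of $x$ plus a function of $z$. Apply Lemma 1 with $(F,G)=(\psi,\phi)$ in System A and $(F,G)=(\phi,\psi)$ in System B. It shows that $\psi$ is constant, a contradiction. ∎

**Lemma 4 (Majority Is Stablest [22, Thm. 4.4]).** For all $w\in(0,1/2]$, $\tau\in(0,1)$ and $\zeta>0$ there is $\zeta'>0$ such that the following holds.

Let $Z$ have independent finite-valued coordinates, all of whose atoms have probability at least $w$. Obtain $Z'$ by redrawing each coordinate independently with probability $\tau$. Let $F(Z)\in[0,1]$ have mean $\mu$, and suppose that every influence $\mathbb E\operatorname{Var}(F(Z)|Z_{-i})$ is at most $\zeta'$. Then

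$$
\mathbb E[F(Z)F(Z')]\le\Gamma_\tau(\mu)+\zeta,
$$

where $\Gamma_\tau(\mu)$ is the probability that two standard normal variables with correlation $1-\tau$ are both at most $\Phi^{-1}(\mu)$.

With $v=\Phi^{-1}(\mu)$, differentiation in the correlation gives

$$
\mu-\Gamma_\tau(\mu)=\int_{1-\tau}^1\frac{\exp\{-v^2/(1+r)\}}{2\pi\sqrt{1-r^2}}\,dr\ \ge\ \frac{\sqrt\tau}2\,\mu^2(1-\mu)^2. \tag{16}
$$

Here we used $\arccos(1-\tau)\ge\sqrt{2\tau}$ and $\min\{\mu,1-\mu\}\le\frac12\exp(-v^2/2)$.

We now prove Lemma 2. From here on, $X$, $Y=f(X)$ and $Z$ denote whole words. Let

$$
\mathcal G=\{x:\mathbb P[\mathcal F\mid X=x]\ge1/k\}.
$$

We may assume $\mathbb P[X\in\mathcal G]\ge1/k$, since otherwise $\mathbb P[\mathcal F]\le2/k$. **In Steps 1–6, $X$ is conditioned to lie in $\mathcal G$.** The channel is unchanged, and $H(X)\ge k\log|\mathcal X|-\log k$.

*Step 1: A decoder with nearly optimal mean distortion.* Fix $x\in\mathcal G$. The Hamming distance from $Z$ to the set $\{z:d(x,g(z))\le kp+\omega_k\}$ vanishes with probability at least $1/k$. By McDiarmid's inequality, it is at most $n^{2/3}$ with probability $1-o(1)$, uniformly in $x$. In that case the list

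$$
\{g(z):d_H(z,Z)\le n^{2/3}\}
$$

contains a word of distortion at most $kp+\omega_k$. The list has size $\exp O(k^{2/3}\log k)$.

Draw $\lceil k^{0.9}\rceil$ independent uniform source indices, and let $J$ be the values of $X$ at these indices. Let $A$ be the list element of least distortion on the sample. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every list element has sample mean distortion within $k^{-0.1}$ of its true mean distortion.

We can therefore fix the indices so that $J$ is a function of $X$, $A$ is a function of $(J,Z)$, and

$$
H(J)=o(k),\qquad \mathbb E\,d(X,A)\le kp+o(k).
$$

*Step 2: The posterior is nearly a product.* By (2),

$$
\Delta:=\mathbb E\,D\bigl(P_{X|J,Z}\,\|\,B^k(\cdot|A)\bigr)=k\log|\mathcal X|-kC+\lambda\bigl(\mathbb E\,d(X,A)-kp\bigr)-H(X|J,Z). \tag{17}
$$

Since $I(X;J,Z)\le nC+H(J)$, we have $\Delta=o(k)$.

Let $\delta_i$ be the average of $\mathbb E\,D(P_{X_j|X_\Lambda,J,Z}\|B(\cdot|A_j))$ over all $j$ and all $i$-element index sets $\Lambda$ not containing $j$. The chain rule, applied in a uniformly random order, gives $\sum_{i=0}^{k-1}\delta_i=\Delta$. By convexity, $\delta_i$ is nondecreasing in $i$.

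Put $t=\lceil\sqrt{k(\Delta+1)}\rceil=o(k)$. Then $\delta_{k-t}\le\Delta/t=o(1)$. Averaging over sets of size $k-t$, we can fix one such set $\Lambda$ for which the functions

$$
b_j(J,Z)=\mathbb E\Bigl[D\bigl(P_{X_j|X_{\Lambda\setminus\{j\}},J,Z}\,\|\,B(\cdot|A_j)\bigr)\Bigm|J,Z\Bigr]
$$

satisfy $\sum_{j=1}^k\mathbb E\,b_j=o(k)$.

Let $a_i(J,Z_{-i})$ be $I(Y_i;Z_i|X_\Lambda)$, computed under the conditional law given $(J,Z_{-i})$. The channel is memoryless, so

$$
\begin{aligned}
\sum_{i=1}^n\mathbb E\,a_i&=\sum_{i=1}^n\bigl[H(Z_i|X_\Lambda,J,Z_{-i})-H(Z_i|Y_i)\bigr]\\
&\le I(X;Z|X_\Lambda,J)\le t\log|\mathcal X|=o(k).
\end{aligned}
$$

*Step 3: Single channel outputs have small influence.* Fix $i$, $j$ and a value of $(J,Z_{-i})$. Apply Lemma 3 to the conditional law, with

$$
\Omega=X_{\Lambda\setminus\{j\}},\qquad (X_0,Y_0,Z_0)=(X_j,Y_i,Z_i),\qquad \psi(b)=A_j(J,Z^{i\to b}).
$$

The first term of that lemma is at most $a_i$. Indeed, conditioning also on $X_j$ cannot increase the entropy of $Z_i$, and it does not change the entropy of $Z_i$ given $Y_i$. The second term is an average of the values $b_j(J,Z^{i\to b})$. Thus, if $\psi$ is nonconstant,

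$$
a_i(J,Z_{-i})+\sum_{b\in\mathcal Z}b_j(J,Z^{i\to b})\ge c_1.
$$

Let $w$ be the smallest entry of $W$. Put $\alpha_i(x)=\mathbb E[a_i|X=x]$ and $\beta_j(x)=\mathbb E[b_j|X=x]$. Given $X=x$, the coordinates of $Z$ are independent, so Markov's inequality gives

$$
\mathbb P\bigl[A_j(J,Z^{i\to b})\text{ depends on }b\bigm|X=x\bigr]\le\frac{\alpha_i(x)+\beta_j(x)/w}{c_1}. \tag{18}
$$

By Step 2, we can choose $\xi_k\to0$ so slowly that both sets

$$
\mathcal I(X)=\{i:\alpha_i(X)>\xi_k\},\qquad \mathcal J(X)=\{j:\beta_j(X)>\xi_k\}
$$

have expected size $o(k)$.

*Step 4: The reconstruction is stable under noise.* Fix $\tau\in(0,1)$, and let $T$ contain each channel index independently with probability $\tau$. Obtain $Z'$ from $Z$ by redrawing coordinate $i$ from $W(\cdot|Y_i)$ for every $i\in T\cup\mathcal I(X)$. Put $A'=A(J,Z')$. Given $X$, the pair $(Z,Z')$ is exchangeable.

Let $Z''$ agree with $Z'$ on $T$ and with $Z$ elsewhere. Then $\mathbb E\,d_H(Z',Z'')=o(k)$, so Fano's inequality gives $H(Z'|Z'')=o(k)$. Since $T$ is independent of $(X,Z)$,

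$$
I(X;Z'|J,Z)\le H(Z''|Z,T)+H(Z'|Z'')\le\tau n\log|\mathcal Z|+o(k).
$$

The divergence from a product measure is at least the sum of the marginal divergences. Hence

$$
\sum_j\mathbb E\,D\bigl(P_{X_j|J,Z,Z'}\,\|\,B(\cdot|A_j)\bigr)\le\Delta+I(X;Z'|J,Z).
$$

By exchangeability, the same bound holds with $A'_j$ in place of $A_j$. When $A_j\ne A'_j$, (3) and Pinsker's inequality show that one of the two divergences is at least $c_0^2/2$. Therefore

$$
\mathbb E\,d_H(A,A')\le c_2\tau k+o(k), \tag{19}
$$

where $c_2$ does not depend on $\tau$.

*Step 5: The source word nearly determines the reconstruction.* Fix $x$, an index $j\notin\mathcal J(x)$, and a letter $a\in\mathcal A$. Given $X=x$, let $F_a(Z)$ be the average of $\mathbf 1\{A_j=a\}$ over the coordinates in $\mathcal I(x)$. Its mean is $\mu_a=\mathbb P[A_j=a|X=x]$.

Averaging does not increase influences. By (18), every influence of $F_a$ is at most $(1+1/w)\xi_k/c_1$, which tends to zero. Also,

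$$
\mathbb P[A_j=A'_j=a\mid X=x]=\mathbb E[F_a(Z)F_a(Z')\mid X=x].
$$

Let $M_j(x)$ be a letter maximizing $\mu_a$, so that its probability is at least $1/|\mathcal A|$. Applying Lemma 4 and (16) to this letter gives

$$
\mathbb P[A_j\ne A_j'\mid X=x]\ge\frac{\sqrt\tau}{2|\mathcal A|^2}\,\mathbb P[A_j\ne M_j(x)\mid X=x]^2-o(1),
$$

uniformly over such $x$ and $j$.

Define $M_j(x)$ in the same way for $j\in\mathcal J(x)$, and write $M=M(X)$. Average over $x$ and $j$, and use (19) and Jensen's inequality:

$$
\limsup_k\Bigl(\frac1k\mathbb E\,d_H(A,M)\Bigr)^2\le2c_2|\mathcal A|^2\sqrt\tau.
$$

The word $M$ does not depend on $\tau$, and $\tau$ is arbitrary. Thus

$$
\mathbb E\,d_H(A,M)=o(k). \tag{20}
$$

We next transfer (20) to the original decoder. Fix $\gamma>0$. Consider the reference law under which $(J,Z)$ keeps its distribution and $X$ is drawn from $B^k(\cdot|A)$. By (3) and Hoeffding's inequality, the event

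$$
\mathcal F\cap\{d_H(g(Z),A)>\gamma k/2\}
$$

has probability at most $\exp(-ck)$ under this law, for some $c>0$ and all large $k$. The true law has divergence $\Delta$ from the reference law. By data processing, the true probability of the event is at most $(\Delta+\log2)/(ck)\to0$. Together with (20), this gives

$$
\mathbb P\bigl[\mathcal F\cap\{d_H(g(Z),M)>\gamma k\}\bigr]\to0. \tag{21}
$$

*Step 6: The word $M$ nearly determines the channel input.* By (20), $\mathbb E\,d(X,M)\le kp+o(k)$. The bound $H(X|M)\le\mathbb E[-\log B^k(X|M)]$ then gives $H(M)\ge kC-o(k)$. Also, $H(M|Z)\le H(J)+H(M|A)=o(k)$. Consequently,

$$
I(Y;Z|M)=I(Y;Z)-I(M;Z)\le nC-kC+o(k)=o(k).
$$

Pass $Y$ through the channel $r$ times independently. The rows of $W$ are distinct, so the entropy of $Y$ given all $r$ outputs is at most $n\chi_r$, where $\chi_r$ depends only on $W$ and $r$, and $\chi_r\to0$ as $r\to\infty$. Hence

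$$
H(Y|M)\le r\,I(Y;Z|M)+n\chi_r.
$$

Letting $k\to\infty$ and then $r\to\infty$ shows that $H(Y|M)=o(k)$.

The lists $\mathcal K(m)=\{y:P_{Y|M}(y|m)\ge\exp(-\gamma k)\}$ have size at most $\exp(\gamma k)$. By Markov's inequality,

$$
\mathbb P[Y\notin\mathcal K(M)]\to0. \tag{22}
$$

*Step 7: Comparing two posterior samples.* Return to the unconditioned source. Extend $M(\cdot)$ arbitrarily outside $\mathcal G$, and take any list not yet defined to be empty.

Since $\mathbb P[\mathcal F,\ X\notin\mathcal G]\le1/k$, (21) and (22) imply that on $\mathcal F$, outside an event of probability $o(1)$,

$$
d_H(g(Z),M(X))\le\gamma k\quad\text{and}\quad f(X)\in\mathcal K(M(X)).
$$

The same holds for $X'$ on $\mathcal F'$, because $(X',Z)$ has the law of $(X,Z)$. Thus on $\mathcal F\cap\mathcal F'$, outside an event of probability $o(1)$, the word $Y'=f(X')$ lies in

$$
\mathcal K^+(X)=\bigcup_{m:\ d_H(m,M(X))\le2\gamma k}\mathcal K(m).
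$$

Choose $\gamma$ so small that this set has at most $\exp(nc_0^2\rho^2/4)$ elements for all large $k$.

By the law of large numbers, $e(Y',Z)\le n(p+c_0\rho/2)$ with probability $1-o(1)$. On the other hand, fix $x$ and a word $y'$ with $d_H(y',f(x))>\rho n$. By (3) and Hoeffding's inequality,

$$
\mathbb P\bigl[e(y',Z)\le n(p+c_0\rho/2)\bigm|X=x\bigr]\le\exp(-nc_0^2\rho^2/2).
$$

A union bound over $y'\in\mathcal K^+(x)$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

The central limit theorem applies to $h_k(j)$ uniformly for bounded $(j-kp)/\sqrt k$. Monotonicity handles the remaining $j$. Thus

$$
\max_j\left|h_k(j)-\Phi\Bigl(\frac{\theta_s-(j-kp)/\sqrt k}{\sigma_h}\Bigr)\right|\to0. \tag{23}
$$

Theorem 2, (23) and the central limit theorem for $\mathrm{Bin}(k,p)$ give (10). It remains to prove (11).

### 1) Classical achievability

Fix $r<\theta_x$, and use only $k$ channel symbols. Put

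$$
j=\lfloor kp+r\sqrt k\rfloor,\qquad j'=j-\lceil k^{1/4}\rceil,\qquad v_i=\mathbb P[\mathrm{Bin}(k,5/6)\le i].
$$

Draw $\lceil k/v_j\rceil$ independent uniform reconstruction words, and equally many independent uniform channel words. By balance, some reconstruction word has distortion at most $j$ from $X$, except with probability at most $\exp(-k)$. The encoder sends the corresponding channel word.

The decoder looks for a unique index whose channel word $y$ satisfies $e(y,Z)\le j'$. It outputs that reconstruction word as both $\hat S$ and $\hat X$.

For $1\le i\le j$,

$$
\frac{v_{i-1}}{v_i}\le\frac j{5(k-j+1)}\to\exp(-\lambda)<1.
$$

So the probability that some wrong index passes the test is at most $\lceil k/v_j\rceil v_{j'}\to0$. The correct index passes with probability tending to $\Phi(r/\sigma_c)$.

By (8) and (23), the success probability is at least $\Phi(r/\sigma_c)\,\Phi((\theta_s-r)/\sigma_h)-o(1)$. Take the supremum over $r<\theta_x$.

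### 2) Classical converse

Take any sequence of deterministic codes $Y=f(X)$, $\hat S=g_s(Z)$, $\hat X=g_x(Z)$. Let

$$
\mathcal F=\{d(X,\hat S)\le kp+k^{3/4}\}.
$$

By (23), the complement of $\mathcal F$ contributes $o(1)$ to (8).

Put

$$
\imath=\log\frac{W^n(Z|Y)}{P_Z(Z)},\qquad \Xi=\frac{e(Y,Z)-np}{\sqrt k}.
$$

The variable $\Xi$ is independent of $X$ and converges in law to $\sigma_cG_1$.

The ratios $|\mathcal Z|^{-n}/P_Z(Z)$ and $B^k(X|g(Z))/P_{X|Z}(X|Z)$, for $g\in\{g_s,g_x\}$, have mean at most one. By Markov's inequality and (2), with probability at least $1-3/k$,

$$
\imath\le nC-\lambda\sqrt k\,\Xi+\log k, \tag{24}
$$

$$
kC-\lambda\bigl(d(X,g(Z))-kp\bigr)\le\imath+\log k\qquad\text{for }g\in\{g_s,g_x\}. \tag{25}
$$

*A local information density.* Fix $\rho>0$. With $Y'=f(X')$ as in Lemma 2, define $\Pi=\mathbb P[d_H(Y',Y)\le\rho n\mid X,Z]$ and

$$
\imath_\rho=\imath-\log\Pi=-\log\sum_{y':\ d_H(y',Y)\le\rho n}P_Y(y')\prod_{i=1}^n\frac{W(Z_i|y_i')}{W(Z_i|Y_i)}. \tag{26}
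$$

Always $\imath\le\imath_\rho$. For a bound in the other direction, note that

$$
\Pi\ge\mathbb P[\mathcal F\mid Z]-\mathbb P[\mathcal F',\ d_H(Y',Y)>\rho n\mid X,Z].
$$

For every $\gamma>0$, the event $\mathcal F\cap\{\mathbb P[\mathcal F|Z]<2\gamma\}$ has probability at most $2\gamma$. Lemma 2 and Markov's inequality then give $\limsup_k\mathbb P[\mathcal F,\ \Pi<\gamma]\le2\gamma$. Since $\gamma$ is arbitrary,

$$
\mathbb P[\mathcal F,\ \imath_\rho>\imath+\log k]\to0. \tag{27}
$$

*Concentration.* Fix $X=x$ and $Y=y$. Let $w_i(z)$ be the fraction of the sum in (26) contributed by words with $y'_i\ne y_i$. Then $0\le w_i\le1$ and $\sum_iw_i\le\rho n$.

Changing $z_i$ multiplies each of those terms by a factor between $\exp(-2\lambda)$ and $\exp(2\lambda)$, and leaves the other terms unchanged. It therefore changes $\imath_\rho$ by at most $\exp(2\lambda)w_i(z)$. The Efron–Stein inequality yields

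$$
\operatorname{Var}(\imath_\rho\mid X=x)\le\exp(4\lambda)\,\rho n.
$$

Define $r(x)$ by $\mathbb E[\imath_\rho|X=x]=kC-\lambda\sqrt k\,r(x)$. Given $\delta>0$, choose $\rho$ so small that Chebyshev's inequality gives

$$
\bigl|\imath_\rho-kC+\lambda\sqrt k\,r(X)\bigr|\le\lambda\delta\sqrt k \tag{28}
$$

with probability at least $1-\delta$, for all large $k$.

*Bounding the success probability.* Recall that $n-k=o(\sqrt k)$. Outside an event of probability $\delta+o(1)$, the following statements hold on $\mathcal F$.

- By (24), (27) and (28), we have $\Xi\le r(X)+2\delta$.
- By (25), (28) and $\imath\le\imath_\rho$, both $d(X,\hat S)$ and $d(X,\hat X)$ are at least $kp+\sqrt k\,(r(X)-2\delta)$.

Put $r'=r(X)-3\delta$. For large $k$, the second statement and (9) show that the observable constraint can hold only if $r'\le\theta_x$. By (8) and (23),

$$
1-\epsilon\le\mathbb E\left[\mathbf 1\{r'\le\theta_x\}\,\mathbf 1\{\Xi\le r'+5\delta\}\,\Phi\Bigl(\frac{\theta_s-r'}{\sigma_h}\Bigr)\right]+\delta+o(1).
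$$

The variable $r'$ is a function of $X$, so it is independent of $\Xi$. The distribution function of $\Xi$ converges uniformly. Therefore

$$
\limsup_k\,(1-\epsilon)\le\sup_{r\le\theta_x}\Phi\Bigl(\frac{r+5\delta}{\sigma_c}\Bigr)\Phi\Bigl(\frac{\theta_s-r}{\sigma_h}\Bigr)+\delta.
$$

Letting $\delta\to0$ proves (11). ∎
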